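\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ve}[2]{\left\langle #1 , #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}

\begin{document}

\title{Complexity of Simplified Direct Search from a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simplified direct search (SDS) minimizes a smooth function of $n$ variables using function values only. Kone\v{c}n\'{y} and Richt\'{a}rik showed that, with coordinate directions, it reaches accuracy $\epsilon$ within $O(n^2/\epsilon^2)$, $O(n^2/\epsilon)$ and $O(n^2\log(1/\epsilon))$ evaluations for nonconvex, convex and strongly convex functions, respectively. For each class, they bound the cost of every iteration and then sum a series.

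We obtain all three theorems from one loop invariant. Measure the optimality gap in units of the decrease required of a step, and add the number of steps taken so far. This quantity can grow only when the stepsize is halved, and at those moments the gap is under control. The proof is self-contained and yields every conclusion of the original theorems under the original assumptions. It also lowers their leading constants from $16/3$, $8$ and $4$ to $4$, $6$ and $3$.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be a smooth function whose values can be computed but whose derivatives cannot. We are interested in how many of these values direct search needs in order to approximately solve
\[\min_{x\in\R^n} f(x).\]

Bounds of this kind are due to Vicente \cite{V} for nonconvex $f$, and to Dodangeh and Vicente \cite{DV} for convex and strongly convex $f$. Kone\v{c}n\'{y} and Richt\'{a}rik \cite{KR} reduced the method to a minimal form, {\em simplified direct search} (SDS), and gave short proofs with explicit constants for all three classes. Their main result, \cite[Theorems 11--13]{KR}, is the subject of this note. Theirs is the simplest complete proof of it that we have seen.

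\subsection{Simplification of the analysis}

The analysis in \cite{KR} goes through the same routine three times: derive a bound on the number of steps taken with a given stepsize, insert it into a formula for the total cost, and estimate the resulting sum. The method, however, is the same in the three cases, and it has only two operations: it moves, or it halves the stepsize. This suggests a question.

\begin{quote}
Can the total cost be read off from the effect of these two operations on a single quantity, the same for all three classes of functions?
\end{quote}

It can. Let $x$ be the current point, $\alpha$ the current stepsize, $c\alpha^2$ the decrease required of a move, $t$ the number of moves made so far, and $f^*\eqdef\inf f$. The quantity is
\begin{equation}\label{eq:potential}
t+u, \qquad\text{where}\qquad u\eqdef\frac{f(x)-f^*}{c\alpha^2}.
\end{equation}
A move does not increase it, and a halving increases it by $3u$.

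\subsection{Outline}

Section~\ref{sec:contributions} compares our proof with earlier ones. Sections~\ref{sec:SDS} and~\ref{sec:directions} recall the method and the assumptions on its input. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes.

\section{Contributions}\label{sec:contributions}

The differences from \cite{KR} are listed in Table~\ref{tab:summary} and explained below.

\begin{table}[!h]
\centering
\footnotesize
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{KR} & This proof\\
\hline
Counting arguments & one for each class & one for all classes\\
Sums over iterations & three (two geometric) & none\\
Form of the method analyzed & doubly indexed sequence & the loop itself\\
\hline
Leading constant, nonconvex & $16/3$ & $4$\\
Leading constant, convex & $8$ & $6$\\
Leading constant, strongly convex & $4$ & $3$\\
\hline
\end{tabular}
\caption{The two proofs side by side.}\label{tab:summary}
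\end{table}

\textbf{1. One count for three theorems.} An invariant for \eqref{eq:potential} shows at once that each iteration terminates and that the total cost is as claimed. In place of the three summations there is one identity, \eqref{eq:W}, which is checked by inspection. Convexity and strong convexity enter through a single two-sided inequality, \eqref{eq:sandwich}. The original proof is already short, so the saving is in lines and in separate arguments, not in pages.

\textbf{2. Smaller constants.} Adding up the worst cases of individual iterations lets each iteration use up the whole remaining gap, although part of that gap is charged again to the next one. The invariant charges it once, which improves each leading constant by the factor $3/4$. The nonconvex constant is then the best possible.

\textbf{3. Wider context.} Several ingredients are not ours. The gradient estimate \eqref{eq:grad} and its proof are classical \cite{KLT, CSV}, and \eqref{eq:sandwich} combines it with textbook convexity inequalities. The idea that the gap at an unsuccessful iterate pays for the work that follows it is taken from \cite{KR}. Adding a potential to the cost incurred so far is the standard device of amortized analysis \cite{T}. For nonconvex $f$ our invariant reduces to $c\alpha^2t\leq f(x_0)-f(x)$, which is essentially how successful steps are counted in \cite{V}.

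Merit functions of the type $f(x)-f^*+\eta\alpha^2$ have been used to analyze stochastic and non-monotone direct search on nonconvex problems \cite{D, DTV}; we divide by $\alpha^2$ instead of adding it. The survey \cite[Theorem 2.3]{DRRZ} sketches another common treatment of the three classes. It sorts the steps into three types, compares with gradient descent, and does not track constants.

\section{Simplified Direct Search}\label{sec:SDS}

\subsection{The method}

Algorithm~\ref{alg:SDS} is the method of \cite{KR}. If several directions pass the test, any one of them may be used.

\begin{algorithm}[!h]
\vspace{0.5em}
\begin{enumerate}
\item INPUT: point $x=x_0\in\R^n$; stepsize $\alpha=\alpha_0>0$; constant $c>0$; finite set $D\subset\R^n$
\item For $k=1,2,\dots$
\begin{itemize}
\item $\alpha\leftarrow\alpha/2$ \hfill (a {\em halving})
\item {\bf while} some $d\in D$ has $f(x+\alpha d)\leq f(x)-c\alpha^2$, set $x\leftarrow x+\alpha d$ \hfill (a {\em move})
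\item record $x_k=x$
\end{itemize}
\end{enumerate}
\caption{Simplified Direct Search (SDS)}
\label{alg:SDS}
\end{algorithm}

Iteration $k$ works with the stepsize $\alpha_k\eqdef\alpha_0/2^k$, and $f(x)$ never increases. Call a pair $(x,\alpha)$ {\em unsuccessful} if it admits no move:
\[f(x+\alpha d)>f(x)-c\alpha^2\qquad\text{for all } d\in D.\]
For $k\geq1$, the pair $(x_k,\alpha_k)$ is unsuccessful by construction.

The test in the while loop costs at most $|D|$ evaluations of $f$. It is run once for every move, and once more at the end of every iteration. If $t_k$ denotes the total number of moves in the first $k$ iterations, then $x_k$ is obtained after at most
\[N(k)\eqdef 1+|D|(k+t_k)\]
evaluations, including that of $f(x_0)$. This is the same $N(k)$ as in \cite{KR}.

\subsection{Initialization}

As in \cite{KR}, the following condition is imposed in the convex and strongly convex cases only.

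\begin{ass}[Initialization]\label{ass:init}
The pair $(x_0,\alpha_0)$ is unsuccessful.
\end{ass}

Inexpensive ways of arranging this can be found in \cite[Section 4]{KR}; they play no role in the proof.

\section{Positive spanning sets}\label{sec:directions}

\begin{ass}[Positive spanning set]\label{ass:D}
The vectors of $D$ have unit Euclidean norm, and every vector of $\R^n$ is a nonnegative linear combination of them.
\end{ass}

The {\em cosine measure} of $D$ is
\begin{equation}\label{eq:mu}
\mu\eqdef\min_{\|v\|=1}\;\max_{d\in D}\;\ve{v}{d},
\end{equation}
the minimum being attained by compactness. It is positive: if a unit vector is written as $v=\sum_d s_d d$ with $s_d\geq0$, then $\sum_d s_d\ve{v}{d}=1$, so $\ve{v}{d}>0$ for some $d$.

\section{Complexity analysis}\label{sec:analysis}

\begin{ass}[Smoothness]\label{ass:smooth}
$f$ is differentiable and, for some $L>0$, we have $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in\R^n$.
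\end{ass}

We write $G\eqdef(\frac L2+c)/\mu$. Recall that the condition
\begin{equation}\label{eq:convex}
f(z)\geq f(y)+\ve{\nabla f(y)}{z-y}+\tfrac{\lambda}{2}\|z-y\|^2\qquad\text{for all } y,z\in\R^n
\end{equation}
expresses convexity when $\lambda=0$, and $\lambda$-strong convexity when $\lambda>0$. In the latter case $f$ is coercive, and so it has a minimizer.

\subsection{Key lemma}

\begin{lem}\label{lem:key}
Let Assumptions~\ref{ass:D} and~\ref{ass:smooth} hold, and let $(x,\alpha)$ be unsuccessful. Then
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|\leq G\alpha.
\end{equation}
If $f$ also satisfies \eqref{eq:convex} with $\lambda\geq0$ and has a minimizer $x_*$, then, with $\rho=\|x-x_*\|$,
\begin{equation}\label{eq:sandwich}
\tfrac{\lambda}{2}\rho^2\;\leq\; f(x)-f^*\;\leq\; G\alpha\rho-\tfrac{\lambda}{2}\rho^2.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:mu}, some $d\in D$ has $\ve{\nabla f(x)}{d}\leq-\mu\|\nabla f(x)\|$. For this $d$,
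\[-c\alpha^2<f(x+\alpha d)-f(x)=\int_0^\alpha\ve{\nabla f(x+sd)}{d}\,\mathrm{d}s\leq-\mu\alpha\|\nabla f(x)\|+\tfrac L2\alpha^2,\]
which gives \eqref{eq:grad}. The left half of \eqref{eq:sandwich} is \eqref{eq:convex} with $(y,z)=(x_*,x)$, as $\nabla f(x_*)=0$. The right half is \eqref{eq:convex} with $(y,z)=(x,x_*)$, as $\ve{\nabla f(x)}{x-x_*}\leq G\alpha\rho$.
\end{proof}

\subsection{Nonconvex, convex and strongly convex cases}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:D} (positive spanning set) and~\ref{ass:smooth} (smoothness) hold. Every iterate $x_k$, $k\geq1$, produced by Algorithm~\ref{alg:SDS} satisfies $\|\nabla f(x_k)\|\leq G\alpha_k$. Under Assumption~\ref{ass:init} (initialization), this holds for $k=0$ too. In each of the following cases all iterations terminate, and the stated bounds hold.
\begin{itemize}
\item[(i)] {\bf Nonconvex case.} Let $f$ be bounded below, and put $\Delta\eqdef f(x_0)-f^*$. If $0<\epsilon<G\alpha_0$ and $k=\lceil\log_2(G\alpha_0/\epsilon)\rceil$, then
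\[\|\nabla f(x_k)\|\leq\epsilon,\qquad N(k)\leq1+|D|\left(k+\frac{4G^2\Delta}{c\epsilon^2}\right).\]

\item[(ii)] {\bf Convex case.} Let Assumption~\ref{ass:init} hold, let $f$ be convex with a minimizer $x_*$, and let $R_0\eqdef\sup\{\|x-x_*\| : f(x)\leq f(x_0)\}$ be finite. Put $B\eqdef GR_0$. Then $f(x_k)-f^*\leq B\alpha_k$ for all $k\geq0$, and iteration $k$ costs at most $|D|\big(1+\frac{2^{k+1}B}{c\alpha_0}\big)$ evaluations. If $0<\epsilon\leq B\alpha_0$ and $k=\lceil\log_2(B\alpha_0/\epsilon)\rceil$, then
\[f(x_k)-f^*\leq\epsilon,\qquad N(k)\leq1+|D|\left(k+\frac{6B^2}{c\epsilon}\right).\]

\item[(iii)] {\bf Strongly convex case.} Let Assumption~\ref{ass:init} hold, and let $f$ be $\lambda$-strongly convex with minimizer $x_*$. Put $S\eqdef G^2/(2\lambda)$. Then $f(x_k)-f^*\leq S\alpha_k^2$ and $\|x_k-x_*\|\leq G\alpha_k/\lambda$ for all $k\geq0$, and each iteration costs at most $|D|\big(1+\frac{4S}{c}\big)$ evaluations. If $0<\epsilon<S\alpha_0^2$ and $k=\lceil\log_2(\alpha_0\sqrt{S/\epsilon})\rceil$, then
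\[f(x_k)-f^*\leq\epsilon,\qquad N(k)\leq1+|D|\left(k+\frac{(3k+1)S}{c}\right).\]
\end{itemize}
\end{theorem}

\begin{proof}
{\em Accuracy.} Apply Lemma~\ref{lem:key} to $(x_k,\alpha_k)$. The gradient bound is \eqref{eq:grad}. In (ii), use \eqref{eq:sandwich} with $\lambda=0$ and $\rho\leq R_0$. In (iii), the outer terms of \eqref{eq:sandwich} give $\rho\leq G\alpha_k/\lambda$, and the maximum of the right-hand side over $\rho$ is $S\alpha_k^2$. In (i) we have simply $f(x_k)-f^*\leq\Delta$. Hence, at $(x_k,\alpha_k)$, $k\geq0$, the quantity $u$ of \eqref{eq:potential} is at most the number $U_k$ in the following table, which also defines $W_k$ and $\delta$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
 & U_k & W_k & \delta\\
\hline
\text{(i)} & \Delta/(c\alpha_k^2) & U_k & \epsilon/G\\
\text{(ii)} & B/(c\alpha_k) & 3U_k & \epsilon/B\\
\text{(iii)} & S/c & (3k+1)U_k & \sqrt{\epsilon/S}
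\end{array}
\]
Since $U_{k+1}$ equals $4U_k$, $2U_k$ and $U_k$, respectively, every row satisfies
\begin{equation}\label{eq:W}
W_{k+1}=W_k+3U_k.
\end{equation}

{\em Cost.} At the start, $t+u\leq U_0\leq W_0$. A move raises $t$ by $1$ and lowers $u$ by at least $1$. The halving at $x_k$ quadruples $u$, and so adds at most $3U_k$ to it. By \eqref{eq:W},
\[\boxed{\,t+u\leq W_k\quad\text{throughout iteration } k.\,}\]
As $u\geq0$, iteration $k$ terminates and $t_k\leq W_k$. Its while loop is entered with $u\leq4U_{k-1}$, so it makes at most $4U_{k-1}$ moves, which gives the stated cost of one iteration.

Finally, in each case the prescribed $k$ is $\lceil\log_2(\alpha_0/\delta)\rceil$, which is nonnegative, and positive in (i) and (iii). Thus $\delta/2<\alpha_k\leq\delta$. The upper bound on $\alpha_k$ gives accuracy $\epsilon$. The lower bound and $t_k\leq W_k$ give the estimates of $N(k)$.
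\end{proof}

A few remarks follow; the proof does not depend on them.

\begin{itemize}
\item {\em The original statements.} Theorems 11 and 12 of \cite{KR} are parts (i) and (ii), together with the gradient bound, with $16/3$ in place of $4$ and $8$ in place of $6$. In (iii) we have $1\leq k\leq1+\log_2(\alpha_0\sqrt{S/\epsilon})$, so $3k+1\leq4k$ and
\[N(k)\leq1+|D|\left(1+\frac{4S}{c}\right)\left(1+\log_2\left(\alpha_0\sqrt{S/\epsilon}\right)\right),\]
which is the bound of their Theorem 13. It is remarked in \cite{KR} that $4S/c$ can be lowered to $3S/c$ by adding a stopping rule that requires knowledge of $S$. Part (iii) gives this leading constant for the unmodified method.

\item {\em Dependence on the dimension.} For $D=\{\pm e_1,\dots,\pm e_n\}$ we have $\mu=1/\sqrt n$ and $|D|G^2=2n^2(\frac L2+c)^2$, which gives the rates quoted in the abstract. No positive spanning set improves on the order $n^2$ of $|D|/\mu^2$ \cite{DVZ}.

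\item {\em The constant $4$ in (i) cannot be lowered.} Take $n=1$, $D=\{\pm1\}$ and $c=1$. Let $f(x)=x^2/2$ for $|x|\leq1$ and $f(x)=|x|-\frac12$ otherwise, so that $L=1$ and $G=\frac32$. Start from $x_0=m$ and $\alpha_0=2^k$, where $m$ and $k$ are positive integers. Since $f$ is $1$-Lipschitz, no move is possible while $\alpha>1$. With $\alpha_k=1$ the method walks from $m$ to $1$, so $t_k=m-1$. Every $\epsilon\in[\frac32,3)$ prescribes this $k$, and $4G^2\Delta/(c\epsilon^2)=9(m-\frac12)/\epsilon^2$. The ratio of this number to $t_k$ tends to $1$ as $m\to\infty$ and $\epsilon\uparrow3$.

\item {\em Stepsize increases.} Suppose that $\alpha$ may be doubled after any move and is halved at every unsuccessful pair, as in standard direct search. Let iteration $k$ end at the first unsuccessful pair with $\alpha=\alpha_k$, and during iteration $k$ define $u$ with $\alpha_k$ in place of $\alpha$. Since $\alpha\geq\alpha_k$ there, a move still lowers $u$ by at least $1$. The accuracy bounds and $t_k\leq W_k$ therefore hold as before. Each doubling causes one extra failed test, so $x_k$ is obtained after at most $1+|D|(k+2W_k)$ evaluations.
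\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The three complexity theorems for SDS are instances of the invariant $t+u\leq W_k$. The class of the objective affects the count in one way only: it determines whether the bound on $u$ at unsuccessful iterates is multiplied by $4$, by $2$ or by $1$ when the stepsize is halved.

\end{document}
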